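\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\A{\mb A}\def\B{\mb B}\def\C{\mb C}\def\X{\mb X}\def\V{\mb V}\def\Y{\mb Y}
\def\I{\mb I}\def\e{\mb e}\def\T{\mc T}\def\cS{\mc S}\def\F{\mc F}
\def\R{\mathbb R}\def\E{\mathbb E}
\def\bxi{\boldsymbol\xi}\def\bet{\boldsymbol\eta}\def\bze{\boldsymbol\zeta}

\begin{document}
\title{How Many Measurement Vectors Does Fusion Need?\\
Sharp Noiseless Thresholds for Data-Dependent Unions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MMV-FACS merges the supports returned by several joint-sparse recovery algorithms, solves least squares on the union, and keeps the $K$ largest rows. Its average case analysis asserts that, for Gaussian coefficients and a union with margin $\gamma$, about $\gamma^{-2}\ln K$ measurement vectors suffice to keep every correct atom of the union. That analysis treats the union as fixed, although it is computed from the measurements. We determine the cost of this dependence for noiseless measurements as $K\to\infty$. For fixed $\gamma\in(0,1)$ and arbitrary participating algorithms, the worst case over measurement matrices and row variances has a sharp threshold at $\gamma^{-2}K$ vectors. A number linear in $K$ is needed even when the participants are M-OMP and M-SP, on a highly coherent matrix with unequal variances. For an $M\times N$ Gaussian matrix, equal variances and a fixed number of arbitrary participants, we find the threshold with its leading constant. It has order $K^2/M+K^3\ln^2(N/K)/M^2$, provided that $N\gg K$, $M\gg K\ln(N/K)$, and this order is much larger than $\ln K$.
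\end{abstract}

\section{Introduction}
In the Multiple Measurement Vector (MMV) model of Compressed Sensing \cite{Cotter}, one observes
\begin{equation}\label{model}
\B=\A\X+\mb W .
\end{equation}
Here $\A\in\R^{M\times N}$ is known, $\mb W$ is noise, and $\X\in\R^{N\times L}$ has $K$ non-zero rows. Different reconstruction algorithms find different parts of the support, which suggests combining them. Ambat, Chatterjee and Hari developed such fusion schemes for $L=1$ \cite{FACS,CoMACS}. Deepa, Ambat and Hari \cite{DAH} extended the approach to $L>1$ under the name MMV-FACS. Their scheme solves Least Squares (LS) on the union $\Gamma$ of $P$ support estimates and keeps the $K$ largest rows.

The benefit of having many vectors is expressed by Theorem~2 of \cite{DAH}. For Gaussian coefficients, it bounds the probability of losing a correct atom of $\Gamma$ by approximately $K\exp(-\gamma^2L)$, where $\gamma$ is a margin recalled in Section~\ref{sec:fusion}. It puts no restriction on how the participants choose their supports. Its proof, however, applies concentration inequalities that need $\Gamma$ to be independent of the coefficients, while the participants compute $\Gamma$ from $\B$.

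Related dependence has been studied before. The average case bounds for simultaneous Orthogonal Matching Pursuit in \cite{GRSV,ER} handle it by a union bound over subsets of the support, and give sufficient conditions. Analyses of pruning based on the Restricted Isometry Property (RIP) \cite{DM,SXL} allow any union, but bound the energy of the discarded atoms. The closest work that we know is on post-selection inference. Berk \emph{et al.}\ \cite{Berk} showed that choosing a submodel after seeing the data can inflate one standardized LS coefficient to the order of the square root of the number of predictors. Bachoc \emph{et al.}\ \cite{BBN} bounded this effect under RIP. Our constructions use the same idea of selecting many small contributions of one sign. We know of no earlier lower bound on the number of vectors needed by fusion.

We prove three results for Gaussian coefficients and $\mb W=\mb 0$.
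\begin{enumerate}
\item For arbitrary participants, the best guarantee in terms of a fixed margin $\gamma$ needs $L\sim\gamma^{-2}K$. Thus $\ln K$ must be replaced by $K$. A small restricted isometry constant does not help when the row variances are unrestricted (Theorem~\ref{thm:margin}).
\item The bound of \cite{DAH} fails even for M-OMP and M-SP, a pair used in the experiments of that paper. On a highly coherent matrix with unequal variances, both find a certain correct atom and fusion discards it, with $L$ proportional to $K$ (Theorem~\ref{thm:greedy}).
\item For Gaussian matrices and equal variances, in the regime \eqref{regime}, there is a sharp threshold $L_*$ above which fusion keeps all correct atoms of every union (Theorem~\ref{thm:gauss}). At the two ends of that regime, $L_*$ is asymptotic to $K^2/(\pi^2M)$ and to $P^2K^3\ln^2(N/K)/M^2$.
\end{enumerate}
The participants in the first and third lower bounds are adversarial. These two results describe what the fusion step can promise without assumptions on its participants. None of the results disputes the simulations in \cite{DAH}.

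\subsection*{Notations:}
The columns $\mb a_j$ of $\A$ are called atoms. For $\A$ and $\C$, a set in the subscript selects columns. For $\X$, $\V$ and $\Phi$, a subscript selects rows. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudo-inverse. The restricted isometry constant is $\delta_k=\max_{|\mc J|\le k}\|\A_{\mc J}^T\A_{\mc J}-\I\|$. Limits are taken as $K\to\infty$, ``w.h.p.'' means with probability tending to one, and $O_p,o_p$ denote orders in probability.

\section{Problem Formulation}
We use the signal model of \cite{GRSV,DAH}. The support $\T$ is a fixed set of size $K$, and
\[
\X_\T=\Sigma\Phi,\qquad \X_{\T^c}=\mb 0,\qquad \B=\A\X .
\]
The matrix $\Sigma$ is diagonal with positive entries $\sigma_i$. The matrix $\Phi\in\R^{K\times L}$ has independent standard normal entries and is independent of $\A$.

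Each of $P\ge2$ participants maps $(\A,\B)$ to a set of $K$ indices. By a \emph{union} we therefore mean any set $\Gamma$ with $K\le|\Gamma|\le PK$. Indices in $\T\cap\Gamma$ are \emph{true}, those in $\Gamma\setminus\T$ are \emph{false}, and those in $\T\setminus\Gamma$ are \emph{missed}. We ask how large $L$ must be for fusion to keep all true indices.

\section{Fusion with a Data-Dependent Union}\label{sec:fusion}
MMV-FACS computes $\V=\A_\Gamma^\dagger\B$, keeps the $K$ rows of largest norm, and refits on their indices. Call $\Gamma$ \emph{safe} if all its true indices are kept. This is the event $\Theta$ of \cite{DAH}. If $m$ indices are missed, there is room for $m$ false ones. Hence, however ties are broken:
\begin{itemize}
\item[(S)] $\Gamma$ is safe if every true row is strictly longer than all but at most $m$ false rows.
\item[(U)] $\Gamma$ is unsafe if some true row is strictly shorter than $m+1$ false rows.
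\end{itemize}

Let $\mb h_i$ be the rows of $\A_\Gamma^\dagger\A_\T\Sigma$, so that $\V_i=\mb h_i\Phi$. A union with no true index or no false index is safe. For other unions, the noiseless margin of \cite{DAH} is
\[
\gamma(\Gamma)=\frac{\alpha-\beta}{\alpha+\beta},\qquad
\alpha=\min_{i\in\T\cap\Gamma}\|\mb h_i\|,\qquad
\beta=\max_{j\in\Gamma\setminus\T}\|\mb h_j\| .
\]
For a margin $\gamma>0$, Theorem~2 of \cite{DAH} asserts that
\begin{equation}\label{claim}
\Pr(\Gamma\text{ is unsafe})\le K\exp(-2A_2(L)\gamma^2),\qquad 2A_2(L)=(\E\|\Phi_i\|)^2\sim L .
\end{equation}
If $\Gamma$ is fixed in advance, each $\|\V_i\|$ is $\|\mb h_i\|$ times a $\chi_L$ variable. Gaussian concentration for each row, as used in \cite{DAH}, then bounds the failure probability by $|\Gamma|\exp(-A_2(L)\gamma^2)$. So logarithmically many vectors do suffice for a fixed union.

\subsection*{Remark:}
If $\delta_{2K}<1$, then $(\A,\B)$ determines $\X$. In that case there are participants that produce an unsafe union whenever one exists. Also, our two explicit matrices can be made as underdetermined as desired. It suffices to take a direct sum with a wide matrix that has unit columns and a small $\delta_{3K}$. The new atoms are orthogonal to all the old ones and play no role in the proofs.

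\section{Theoretical Studies of Data-Dependent Fusion}
We use the following published facts. Let $\mb G$ be a $k\times l$ standard Gaussian matrix with $k\le l$.
\begin{itemize}
\item[(G1)] For $t>0$, each of the events $s_{\max}(\mb G)\ge\sqrt l+\sqrt k+t$ and $s_{\min}(\mb G)\le\sqrt l-\sqrt k-t$ has probability at most $e^{-t^2/2}$ \cite{DS}.
\item[(G2)] If $k\to\infty$ and $l/k$ is bounded, these extreme singular values equal $\sqrt l\pm\sqrt k+o_p(\sqrt k)$. This follows from (G1) and the Marchenko--Pastur law \cite{MP}.
\item[(G3)] $\Pr(\chi_k^2\ge k+2\sqrt{kt}+2t)\le e^{-t}$ \cite{LM}.
\item[(G4)] For fixed $\mb x\ne\mb 0$, the ratio $\|\mb x\|^2/(\mb x^T(\mb G\mb G^T)^{-1}\mb x)$ has law $\chi^2_{l-k+1}$ \cite{Muirhead}.
\item[(G5)] Shifting a centred Gaussian vector cannot increase its probability of lying in a ball about the origin \cite{Anderson}.
\end{itemize}

We also need two lemmas. Let $\xi,\zeta$ be independent standard normal variables. Let $\mc Z\subset\R^3$ be the closure of the convex set of points $\E[s(\xi,\zeta)\,(\xi\zeta,1,\zeta^2)]$, where $s:\R^2\to[0,1]$ is measurable. Given $K-1$ independent copies $(\xi_j,\zeta_j)$ and a set $\cS$ of their indices, put
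\[
\mu(\cS)=\frac1K\sum_{j\in\cS}(\xi_j\zeta_j,\,1,\,\zeta_j^2).
\]

\begin{lem}\label{lem:sums}
For each fixed $r>0$, with probability $1-O(K^{-2})$, every point $\mu(\cS)$ is within distance $r$ of $\mc Z$.
\end{lem}
\noindent\emph{Proof}: See Appendix~\ref{app:sums}.

\begin{lem}\label{lem:false}
Let $P$ be fixed and $\lambda=\ln(N/K)\to\infty$. Let the atoms $\mb a_f$, $f\notin\T$, be independent $\mc N(\mb 0,\I/M)$ vectors. Consider a family, independent of these atoms, of at most $K2^K$ orthogonal projections of rank at most two. Then w.h.p., for all $\Pi$ in the family and all $\F\subset\T^c$ with $|\F|\le PK$,
\[
M\sum_{f\in\F}\|\Pi\mb a_f\|^2\le2|\F|\lambda+O(K\sqrt\lambda).
\]
\end{lem}
\noindent\emph{Proof}: See Appendix~\ref{app:false}.

\subsection{The Best Guarantee in Terms of the Margin}
\begin{thm}\label{thm:margin}
Let $\mb W=\mb 0$ and fix $\gamma\in(0,1)$.
\begin{enumerate}
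\item Let $\A$ and $\Sigma$ be arbitrary and $L>K/\gamma^2$. With probability at least
\[
1-2\exp\bigl(-\tfrac12(\gamma\sqrt L-\sqrt K)^2\bigr),
\]
every union with margin at least $\gamma$ is safe.
\item Fix $\epsilon,\delta\in(0,1)$. For all large $K$ there are a matrix $\Sigma$ and a matrix $\A$, with unit columns and $\delta_{3K}\le\delta$, that have the following property. If $L\le(1-\epsilon)K/\gamma^2$, then w.h.p.\ some union of two $K$-sets has margin at least $\gamma$ and is unsafe. No bound on $M$ or $N$ is imposed here.
\end{enumerate}
\end{thm}

\begin{proof}
1) Apply (G1) with $t=\gamma\sqrt L-\sqrt K$. With the stated probability, all singular values of $\Phi$ lie strictly between $(1-\gamma)\sqrt L$ and $(1+\gamma)\sqrt L$. In a union with margin at least $\gamma$, each true $i$ and false $j$ then satisfy
\[
\|\V_i\|>\alpha(1-\gamma)\sqrt L\ge\beta(1+\gamma)\sqrt L\ge\|\V_j\| .
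\]

2) We let the union point a true row along the weakest direction of $\Phi$, and $K$ false rows along the strongest. Choose $\gamma'\in(\gamma,1)$ with $\gamma'\sqrt{1-\epsilon}<\gamma$, and set
\[
n=K-1,\qquad b=\frac{1-\gamma'}{1+\gamma'},\qquad
\rho=\frac{\delta}{10\sqrt K},\qquad \nu=\frac{n\rho}{1-\rho^2}.
\]
The atoms of $\T$ are orthonormal vectors $\e_0,\dots,\e_n$. Take $\sigma_0=\tau^2$ and $\sigma_1=\dots=\sigma_n=1$, where $\tau=\tau(K)>0$ will be small. Let $\mc Q$ be a finite $1/K$-net of the unit sphere of $\operatorname{span}(\e_1,\dots,\e_n)$. For each $\mb q\in\mc Q$, add
\begin{align*}
n\text{ atoms of the first kind:}&\quad \sqrt{1-\rho^2-\tau^2}\,\mb u+\rho\e_0+\tau\mb q,\\
K\text{ atoms of the second kind:}&\quad \sqrt{1-(b\nu\tau)^2}\,\mb u+b\nu\tau\mb q .
\end{align*}
Each added atom has its own unit vector $\mb u$, orthogonal to the $\e_i$ and to the other such vectors. For small $\tau$, every atom is within $\sqrt2\rho$ of its own vector $\mb u$ or $\e_i$. Any $3K$ columns are thus within $\sqrt{6K}\rho<\delta/4$ of an orthonormal system in Frobenius norm. Hence $\delta_{3K}\le\delta$.

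For $\mb p,\mb q\in\mc Q$, let one $K$-set consist of $\e_0$ and the atoms of the first kind for $\mb q$. Let the other consist of the atoms of the second kind for $\mb p$. By symmetry, atoms of one kind have the same row, denoted by $\mb h'$ and $\mb h''$ respectively. Regard $\mb p,\mb q$ as row vectors indexed by $\T$. As $\tau\to0$ with $K$ fixed, all rows are $O(\tau)$, and the normal equations give
\begin{gather*}
\mb h_0+n\rho\mb h'=O(\tau^2),\qquad
\rho\mb h_0+(1-\rho^2+n\rho^2)\mb h'=\tau\mb q+O(\tau^2),\\
\mb h''=b\nu\tau\mb p+O(\tau^2).
\end{gather*}
Therefore $(\mb h_0,\mb h',\mb h'')/(\nu\tau)\to(-\mb q,\ \mb q/(n\rho),\ b\mb p)$. Fix $\tau$ so that each error is at most $1/K$ for all $\mb p,\mb q$. Since $n\rho\to\infty$, the margin is $\gamma'+o(1)>\gamma$.

Choose $\mb p\in\mc Q$ to maximize $\|\mb p\Phi\|$ and $\mb q\in\mc Q$ to minimize $\|\mb q\Phi\|$. If $L\ge n$, then (G2) gives
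\[
b\|\mb p\Phi\|-\|\mb q\Phi\|=\frac2{1+\gamma'}(\sqrt K-\gamma'\sqrt L)+o_p(\sqrt K).
\]
If $L<n$, the minimum over the sphere is zero and the maximum is at least $(1-o_p(1))\sqrt K$. In both cases the difference is w.h.p.\ at least a positive constant times $\sqrt K$. The errors of size $1/K$ contribute only $O(\|\Phi\|/K)=o_p(1)$. Thus $K$ false rows are longer than $\V_0$, and index $0$ is discarded.
\end{proof}

\subsection{An Example with M-OMP and M-SP}
The \emph{residual} of a support is the component of $\B$ orthogonal to its atoms. The \emph{score} of atom $j$ for a residual $\mb R$ is $\|\mb a_j^T\mb R\|$. M-OMP \cite{Cotter} starts from the empty set and adds an atom of highest score $K$ times. M-SP, the MMV form of Subspace Pursuit \cite{DM}, starts from the $K$ atoms of highest score for $\B$. Each iteration adds the $K$ atoms of highest score for the current residual, solves LS, and keeps the $K$ largest rows. If the new support does not have a smaller residual in Frobenius norm, M-SP returns the previous support.

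\begin{thm}\label{thm:greedy}
Let $\mb W=\mb 0$ and fix $\gamma,\epsilon\in(0,1)$. Let $K\to\infty$ through even integers, with
\[
1\le L\le(1-\epsilon)\frac{(1-\gamma)^2}{4\pi\gamma}\,K .
\]
There are deterministic matrices $\A$ (with unit columns) and $\Sigma$, and an index $v\in\T$, such that w.h.p.:
\begin{enumerate}
\item both M-OMP and M-SP return $v$;
\item the union of their outputs has margin exactly $\gamma$;
\item MMV-FACS discards $v$.
\end{enumerate}
\end{thm}
When $L$ is proportional to $K$, the right side of \eqref{claim} is exponentially small in $K$. In this example the failure probability tends to one.

\begin{proof}
\emph{Construction.} Write $K=2n+4$ with $n\ge2$, and set
\[
r=\frac{1+\gamma}{1-\gamma},\qquad Q_k=1+(n+2)(k+n^2),\qquad c=\frac{r\sqrt n}{Q_n}.
\]
The indices are $0$ and those in the table. Take orthonormal vectors $\e_j$, one for each index, and let $\mb s=\sum_{j\in\mc C}\e_j$. Define
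\[
\mb a_0=\e_0,\qquad
\mb a_j=\sqrt{1-\omega^{2k_j}\|\mb d_j\|^2}\;\e_0+\omega^{k_j}\mb d_j\quad(j\ne0).
\]
\begin{center}
\begin{tabular}{c|c|c|c|c}
class & size & $\mb d_j$ & $k_j$ & $\sigma_j$\\\hline
$v$ & $1$ & $\e_v$ & $1$ & $c\omega^{-3}$\\
$\mc D$ & $K-1$ & $\e_v+\e_j$ & $2$ & not in $\T$\\
$\F$ & $n+2$ & $\e_j+\mb s-n\e_w$ & $3$ & not in $\T$\\
$\mc C$ & $2n$ & $\e_j$ & $4$ & $\omega^{-4}$\\
$w$ & $1$ & $\mb s+\e_w$ & $5$ & $\Lambda\omega^{-5}$\\
$\mc J$ & $K-1$ & $\e_j$ & $6$ & $\omega^{-6}$ for one index $p$; others not in $\T$
\end{tabular}
\end{center}
The atoms are linearly independent, and $\T=\{0,v,w,p\}\cup\mc C$.

We describe both runs for almost every $\Phi$ when $\Lambda$ is large, $\omega$ is small given $\Lambda$, and $\sigma_0$ is large given both. Fixing deterministic values in this order makes the description valid with probability at least $1-1/K$.

Suppose that a support contains $0$. Its residual is then the residual of fitting the selected directions $\mb d_j$ to
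\[
c\omega^{-2}\e_v\Phi_v+\e_p\Phi_p+\Y,\qquad
\Y=\sum_{j\in\mc C}\e_j\Phi_j+\Lambda(\mb s+\e_w)\Phi_w .
\]
For $j\ne0$, the score is $\omega^{k_j}\|\mb d_j^T\mb R\|$, and the LS row is $\omega^{-k_j}$ times the coefficient of $\mb d_j$. The fit splits into the orthogonal groups $\{v\}\cup\mc D$, $\mc J$, and $\F\cup\mc C\cup\{w\}$.

Suppose further that the support contains $\F$ but not $w$. Let $\mc U$ be the unselected part of $\mc C$, and let $k=|\mc U|$. Projecting out the selected part of $\mc C$ turns $\mb d_f$, $f\in\F$, into $\e_f+\sum_{j\in\mc U}\e_j-n\e_w$. Each $\mb d_f$ therefore has the coefficient
\begin{equation}\label{bU}
\mb b_{\mc U}=\frac1{Q_k}\Bigl(\sum_{j\in\mc U}\Phi_j+\Lambda(k-n)\Phi_w\Bigr).
\end{equation}
For $j\in\mc C$, the vector
\begin{equation}\label{gU}
\Phi_j+\Lambda\Phi_w-(n+2)\mb b_{\mc U}
\end{equation}
is the coefficient of $\mb d_j$ if $j$ is selected, and equals $\mb d_j^T\mb R$ otherwise. The factor multiplying $\Lambda\Phi_w$ in \eqref{gU} is $1-(n+2)(k-n)/Q_k>0$. For large $\Lambda$, these vectors are thus non-zero. Expanding their squared norms shows that they are ordered as the numbers $\zeta_j=\ip{\Phi_j}{\Phi_w}/\|\Phi_w\|$.

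\emph{The run of M-OMP.} As $\sigma_0$ is large, index $0$ is selected first. Next, $v$ has a score of order $\omega^{-1}$ and all other scores are $O(1)$, so $v$ is selected. From then on the scores in $\mc D$ vanish.

Put $\mb z=\mb s-n\e_w$. After $l$ atoms of $\F$ have been selected, each remaining one has score $\omega^3\|\mb z^T\Y\|/(1+l\|\mb z\|^2)$. This is of order $\omega^3$, because $\mb z^T\Y=\sum_{j\in\mc C}\Phi_j+n\Lambda\Phi_w\ne\mb 0$. All other scores are $O(\omega^4)$, so all of $\F$ is selected. By \eqref{gU}, the last $n$ steps select the $n$ indices of $\mc C$ with the largest $\zeta_j$.

\emph{The run of M-SP.} The $K$ atoms closest to $\e_0$ form the initial support, which is $\{0\}\cup\mc J$. The first iteration adds $\{v\}\cup\mc D$, whose scores are of order at least one. Only the LS rows $0,p,v$ are non-zero. They are kept, together with $K-3$ indices of $(\mc D\cup\mc J)\setminus\{p\}$. The residual decreases to $\Y$.

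The second iteration adds $\F$ and $n+2$ indices of $\mc C$. Apply \eqref{bU} and \eqref{gU} with $k=n-2$. For large $\Lambda$ and small $\omega$, these $K$ rows are all longer than the row $c\omega^{-3}\Phi_v$ of $v$. The rows in $\mc D$ are zero. The pruned support therefore avoids $\{v\}\cup\mc D$, and its residual has norm at least $\|\e_v^T\B\|=c\omega^{-2}\|\Phi_v\|>\|\Y\|_F$. M-SP rejects this support and returns the previous one, which contains $v$.

\emph{Fusion.} The union consists of $0,p,v$, the set $\F$, the $n$ indices of $\mc C$ with the largest $\zeta_j$, and $K-3$ false indices with $\mb h_j=\mb 0$. Now $k=n$, so $\Phi_w$ disappears from \eqref{bU}. For $f\in\F$,
\[
\V_f=\frac{\omega^{-3}}{Q_n}\sum_{j\in\mc U}\Phi_j,\qquad
\V_v=\frac{\omega^{-3}}{Q_n}\,r\sqrt n\,\Phi_v .
\]
Hence $\|\mb h_v\|=r\|\mb h_f\|$. Every other true index has $\|\mb h_i\|\ge\sigma_i>\sigma_v=\|\mb h_v\|$. The margin is therefore $(r-1)/(r+1)=\gamma$.

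The set $\mc U$ indexes the lower half of $2n$ independent standard normal variables $\zeta_j$. So $\sum_{j\in\mc U}\zeta_j=-(1+o_p(1))\,2n/\sqrt{2\pi}$. The components of the $\Phi_j$ orthogonal to $\Phi_w$ are independent of this choice. Since $L=O(K)$,
\[
\frac1n\Bigl\|\sum_{j\in\mc U}\Phi_j\Bigr\|^2=\frac K\pi+L+o_p(K),\qquad
r^2\|\Phi_v\|^2=r^2L+o_p(K).
\]
The hypothesis on $L$ says that $(r^2-1)L\le(1-\epsilon)K/\pi$. Thus w.h.p.\ the $n+2$ rows in $\F$ are longer than $\V_v$. So are the $n+2$ other true rows, whose norms have order at least $\omega^{-4}$. These $K$ rows are kept, and $v$ is discarded.
\end{proof}

\subsection{The Sharp Threshold for Gaussian Measurement Matrices}
The preceding examples use designed matrices and unequal variances. We now take $\Sigma=\I$ and a Gaussian matrix, the noiseless form of the Gaussian ensemble simulated in \cite{DAH}. Put $\lambda=\ln(N/K)$ and $\theta=\lambda\sqrt{K/M}$, and define
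\[
J_\theta(\mu)=\mu_1+\theta(P-1+\mu_2)\sqrt{\mu_3},\qquad
\Psi(\theta)=\max_{\mu\in\mc Z}J_\theta(\mu),\qquad
L_*=\frac{K^2}{M}\,\Psi(\theta)^2 .
\]
The first term of $J_\theta$ measures how far a true row can be shortened by the choice of missed atoms. The second measures the further effect of the choice of false atoms. Since $\E(\xi\zeta)_+=1/\pi$ and $(0,1,1)\in\mc Z$,
\begin{equation}\label{Psi}
\max\{1/\pi,\,P\theta\}\le\Psi(\theta)\le1/\pi+P\theta .
\end{equation}

\begin{thm}\label{thm:gauss}
Let $\mb W=\mb 0$ and $\Sigma=\I$. Let $\A$ have independent $\mc N(0,1/M)$ entries, with or without subsequent normalization of the columns. Fix $P\ge2$ and $\epsilon\in(0,1)$, and suppose that
\begin{equation}\label{regime}
\lambda\to\infty,\qquad K\lambda/M\to0,\qquad L_*/\ln K\to\infty .
\end{equation}
W.h.p.\ all margins are $1-o(1)$, uniformly over the unions. Moreover:
\begin{enumerate}
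\item If $L\ge(1+\epsilon)L_*$, then w.h.p.\ every union is safe.
\item If $2\le L\le(1-\epsilon)L_*$, then w.h.p.\ some union is unsafe.
\end{enumerate}
\end{thm}

By \eqref{Psi}, $L_*\sim K^2/(\pi^2M)$ when $M\gg K\lambda^2$, and $L_*\sim P^2K^3\lambda^2/M^2$ when $M\ll K\lambda^2$. For instance, let $N=K^2$. Then $M=K^{3/2}$ gives $L_*\sim\sqrt K/\pi^2$, and $M=K(\ln K)^{3/2}$ gives $L_*\sim P^2K/\ln K$. In both cases $O(\ln K)$ vectors suffice for a fixed union.

\begin{proof}
We treat unnormalized columns first, and write $\Psi=\Psi(\theta)$. By (G1) and a union bound over supports, w.h.p.
\begin{equation}\label{rip}
\delta:=\delta_{(P+1)K}=O(\sqrt{K\lambda/M})=o(1),\qquad
\|\A_\T^T\A_\T-\I\|=O(\sqrt{K/M}).
\end{equation}
For a union $\Gamma$, put $\cS=\T\setminus\Gamma$, $m=|\cS|$, $\F=\Gamma\setminus\T$ and $\mb G=\A_\Gamma^T\A_\Gamma$. Then $|\F|\le(P-1)K+m$, and
\begin{equation}\label{V}
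\V=\X_\Gamma+\mb H\X_\cS,\qquad
\mb H=\mb G^{-1}\A_\Gamma^T\A_\cS,\qquad \|\mb H\|\le\frac\delta{1-\delta}.
\end{equation}
So $\alpha\ge1$ and $\beta\le\delta/(1-\delta)$, and every margin is at least $1-2\delta$.

\medskip
1) Since $L/\ln K\to\infty$, w.h.p.\ $\|\X_i\|=(1+o(1))\sqrt L$ for all $i\in\T$. For a given $i\in\T$, let $\mb u=\X_i/\|\X_i\|$ and
\[
\xi_j=-\sqrt M\,\ip{\mb a_i}{\mb a_j}/\|\mb a_i\|,\qquad
\zeta_j=\ip{\X_j}{\mb u}\qquad(j\in\T\setminus\{i\}).
\]
These are independent standard normal variables. By Lemma~\ref{lem:sums} and a union bound, w.h.p.\ $\mu(\cS)$ is within $o(1)$ of $\mc Z$ for all $i$ and all $\cS\subset\T\setminus\{i\}$. In particular, $\bze=(\zeta_j)_{j\in\cS}$ has norm $O(\sqrt K)$. Let $\mb y=\A_\cS\bze$, and apply Lemma~\ref{lem:false} to the projections $\Pi$ onto $\operatorname{span}(\mb a_i,\mb y)$, for all $i$ and $\cS$. On these events, the following estimates hold uniformly in $\Gamma$ and $i\in\T\cap\Gamma$.

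Put $\mb E=\mb G-\I$ and $\mb b=\A_\Gamma^T\mb y$, so that $\|\mb b\|\le\delta\|\bze\|$. From \eqref{V} and $\mb G^{-1}=\I-\mb E+\mb E^2\mb G^{-1}$,
\begin{equation}\label{expand}
\ip{\V_i}{\mb u}=\|\X_i\|+b_i-\sum_{l\in\T\cap\Gamma}E_{il}b_l
-\sum_{f\in\F}\ip{\mb a_i}{\mb a_f}\ip{\mb y}{\mb a_f}+O(\delta^3\sqrt K).
\end{equation}
Write $\mu=\mu(\cS)$. Then $b_i=-(\mu_1+o(1))K/\sqrt M$. By \eqref{rip}, the first sum is $O(K^{3/2}/M)=o(K/\sqrt M)$, and the remainder is $o(\theta K/\sqrt M)$.

The quadratic form $\mb a\mapsto\ip{\mb a_i}{\mb a}\ip{\mb y}{\mb a}$ depends only on $\Pi\mb a$. Its largest eigenvalue is
\[
\tfrac12(\|\mb a_i\|\|\mb y\|+\ip{\mb a_i}{\mb y})\le\tfrac12(1+O(\delta))\|\bze\| .
\]
We have $\|\bze\|=\sqrt{K\mu_3}$ and $|\F|\le K(P-1+\mu_2)$. By Lemma~\ref{lem:false}, the second sum in \eqref{expand} is at most
\[
\frac K{\sqrt M}\,\theta\bigl((P-1+\mu_2)\sqrt{\mu_3}+o(1)\bigr).
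\]
Together with \eqref{Psi}, this gives
\[
\|\V_i\|\ge\|\X_i\|-\frac K{\sqrt M}\bigl(J_\theta(\mu)+o(1+\theta)\bigr)
\ge\|\X_i\|-(1+o(1))\sqrt{L_*}.
\]
So every true row has norm at least $(1-(1+\epsilon)^{-1/2}-o(1))\sqrt L$. By \eqref{V}, the squared norms of the false rows sum to at most $2\delta^2mL$. All but at most $m$ of them thus have norm at most $\delta\sqrt{2L}=o(\sqrt L)$. By (S), $\Gamma$ is safe.

\medskip
2) Fix $v\in\T$. We construct a union for which $\|\V_v\|=o_p(\sqrt{KL/M})$, while most false rows have norm of order at least $\sqrt{KL/M}$. From \eqref{Psi} and \eqref{regime},
\begin{equation}\label{small}
L\le L_*=o(K),\qquad 1\le\sqrt L\le\sqrt{L_*}=o(K\lambda/\sqrt M).
\end{equation}
Scaling $\A$ by $\sqrt M$ and rotating $\R^M$ do not change $\V$. We may therefore take column $v$ to be $(\varrho,\mb 0)$, with $\varrho=(1+o_p(1))\sqrt M$. The other columns are independent standard Gaussian vectors $(\xi_j,\mb c_j)\in\R\times\R^{M-1}$. Now let $\mb u=\X_v/\|\X_v\|$ and $\zeta_j=-\ip{\X_j}{\mb u}$.

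For a union containing $v$, put $\Gamma'=\Gamma\setminus\{v\}$ and $\bxi=(\xi_j)_{j\in\Gamma'}$. Let $\C$ and $\C_\cS$ have the columns $\mb c_j$ with $j\in\Gamma'$ and $j\in\cS$, respectively. Atom $v$ fits the first coordinate exactly, so
\begin{equation}\label{exact}
\V_{\Gamma'}=\X_{\Gamma'}+\C^\dagger\C_\cS\X_\cS,\qquad
\varrho\V_v=\mb t-\bxi^T\C^\dagger\C_\cS\X_\cS,\qquad
\mb t=\varrho\X_v+\sum_{j\in\cS}\xi_j\X_j .
\end{equation}
We will use $n=(P-1)K+m$ false atoms, so that $|\Gamma|=PK$.

\emph{Step 1: the missed atoms.} It suffices to consider subsequences along which $\theta$ converges in $[0,\infty]$. There is then a fixed function $s$ whose point in $\mc Z$ has $J_\theta\ge(1-\epsilon/10)\Psi$ for large $K$. For a finite limit this follows by continuity, and for an infinite limit we take $s\equiv1$. The second and third coordinates of this point are positive.

Put each $j\in\T\setminus\{v\}$ into a set $\cS_0$ independently with probability $s(\xi_j,\zeta_j)$. By the law of large numbers and $\|\X_v\|\le\sqrt L+O_p(1)$, w.h.p.
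\[
J_\theta(\mu(\cS_0))\ge(1-\epsilon/6)\Psi,\qquad
\varrho\|\X_v\|\le(1-\epsilon/3)K\Psi .
\]
For a set $\cS$, write
\[
t_\parallel=\ip{\mb t}{\mb u}=\varrho\|\X_v\|-K\mu_1(\cS),\qquad
U=\frac{n\lambda\|\bze\|}{\sqrt M},\qquad\bze=(\zeta_j)_{j\in\cS}.
\]
Then $KJ_\theta(\mu(\cS))=K\mu_1(\cS)+U$, and $U\le(1+o_p(1))K\Psi$ by \eqref{Psi}.

If $t_\parallel\ge0$ for $\cS_0$, take $\cS=\cS_0$. In this case $t_\parallel\le U-\epsilon K\Psi/6$. Otherwise, enlarge $\cS_0$ one index at a time until $t_\parallel\ge0$, and call the result $\cS$. This succeeds w.h.p., because $\sum_{j\in\T\setminus\{v\}}\xi_j\zeta_j=O_p(\sqrt K)=o_p(\varrho\|\X_v\|)$. At the stopping point, $t_\parallel\le\max_{j\in\T\setminus\{v\}}|\xi_j\zeta_j|=O_p(\ln K)$, which is $o_p(U)$ by \eqref{small}. In both cases, w.h.p.
\begin{equation}\label{step1}
0\le t_\parallel\le(1-\epsilon/7)U,\qquad m\ge c_0K,\qquad\|\bze\|^2\ge c_0K
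\end{equation}
for a constant $c_0>0$.

\emph{Step 2: the remaining error.} In an orthonormal basis beginning with $\mb u$, write $\X_\cS=[-\bze,\ \X^\perp]$ and $\mb t=(t_\parallel,\mb t_\perp)$. Given all variables used in Step~1, $\X^\perp$ is standard Gaussian. Hence $\|\mb t_\perp\|=O_p(\sqrt{KL})$. Since $L=o(m)$, the Gram matrix of $[-\bze/\|\bze\|,\ \X^\perp/\sqrt m]$ is $\I+o_p(1)$ in spectral norm. In particular, $\X_\cS^T\X_\cS\succeq(c_0K/2)\I$ w.h.p.

Let $\mb z$ be the least-norm solution of $\mb z^T\X_\cS=\mb t$. It is non-zero almost surely. By \eqref{small} and \eqref{step1}, w.h.p.
\begin{equation}\label{z}
\|\mb z\|\le(1+o_p(1))\Bigl(\frac{t_\parallel}{\|\bze\|}+\frac{\|\mb t_\perp\|}{\sqrt m}\Bigr)
\le(1-\epsilon/8)\frac{n\lambda}{\sqrt M}.
\end{equation}
No $\mb c_j$ has been used so far. With $\hat{\mb z}=\mb z/\|\mb z\|$, define
\[
\mb y=\C_\cS\hat{\mb z},\qquad \C'=\C_\cS(\I-\hat{\mb z}\hat{\mb z}^T).
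\]
Given the earlier variables, $\mb y$ is standard Gaussian and independent of $\C'$. Equation \eqref{exact} becomes
\begin{equation}\label{victim}
\varrho\V_v=\bigl(\|\mb z\|-\bxi^T\C^\dagger\mb y\bigr)\hat{\mb z}^T\X_\cS-\bxi^T\C^\dagger\C'\X_\cS .
\end{equation}

\emph{Step 3: the false atoms.} For $j\notin\cS\cup\{v\}$, let $\eta_j=\ip{\mb c_j}{\mb y}/\|\mb y\|$. These standard normal variables are independent of each other and of the variables used above. For a candidate set $\F$ of $n$ false indices, put $\bet=(\eta_j)_{j\in\Gamma'}$, $M'=M-PK$, and
\[
q(\F)=\frac{\|\mb y\|\,\ip{\bxi}{\bet}}{M'+\|\bet\|^2}.
\]
We choose $\F$ so that $q(\F)$ nearly equals $\|\mb z\|$.

Let $k_*=\lfloor\sqrt{(1-\epsilon/10)\lambda}\rfloor$. Consider the disjoint squares $\mc B_{-1}=[-2,-1)\times[1,2)$ and $\mc B_k=[k,k+1)^2$ for $0\le k\le k_*$. For large $K$, each has Gaussian measure at least $(2\pi)^{-1}e^{-(k_*+1)^2}$. The number of $f\notin\T$ with $(\xi_f,\eta_f)$ in a given square is thus binomial with mean at least $Ke^{\epsilon\lambda/20}$. By Chebyshev's inequality and a union bound, w.h.p.\ every square contains at least $PK$ indices.

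Start with $n$ indices from $\mc B_{-1}$. Replace them one at a time by indices from $\mc B_0$, then by indices from $\mc B_1$, and so on up to $\mc B_{k_*}$. The true indices contribute $O_p(\sqrt K)$ to $\ip{\bxi}{\bet}$. Throughout the process, w.h.p.
\begin{equation}\label{norms}
\|\bxi\|^2+\|\bet\|^2=O(K\lambda)=o(M).
\end{equation}
At the start, $q<0$ w.h.p. At the end, $q\ge(1-\epsilon/10-o_p(1))n\lambda/\sqrt M$, which exceeds $\|\mb z\|$ by \eqref{z}. One replacement changes $\ip{\bxi}{\bet}$ and $\|\bet\|^2$ by $O(\sqrt\lambda)$, and hence changes $q$ by $O(\sqrt{\lambda/M})$. Stopping when $q$ first exceeds $\|\mb z\|$ gives
\begin{equation}\label{tune}
q(\F)=\|\mb z\|+o_p(1).
\end{equation}

\emph{Step 4: the true row is short.} Write $\C^T\C=\bet\bet^T+\Omega$. Here $\Omega$ is the Gram matrix of the components orthogonal to $\mb y$ of the $PK-1$ columns of $\C$. These components were not used in choosing $\Gamma$. They are therefore still independent standard Gaussian vectors, in dimension $M-2$.

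Apply (G4), with $M'$ degrees of freedom, to $\bet$ and $\bxi\pm\bet$. By polarization and \eqref{norms},
\[
\bxi^T\Omega^{-1}\bet=\frac{\ip{\bxi}{\bet}}{M'}+o_p(M^{-1/2}),\qquad
\bet^T\Omega^{-1}\bet=\frac{\|\bet\|^2}{M'}+o_p(M^{-1/2}).
\]
Since $\C^T\mb y=\|\mb y\|\bet$, the Sherman--Morrison formula gives
\[
\bxi^T\C^\dagger\mb y=\frac{\|\mb y\|\,\bxi^T\Omega^{-1}\bet}{1+\bet^T\Omega^{-1}\bet}=q(\F)+o_p(1).
\]
By \eqref{tune} and $\|\X_\cS\|=O_p(\sqrt K)$, the first term of \eqref{victim} has norm $o_p(\sqrt K)$.

The matrix $\C'$ was not used in choosing $\Gamma$ either. Averaged over $\C'$, the squared norm of the second term is at most
\[
\bxi^T(\C^T\C)^{-1}\bxi\;\|\X_\cS\|_F^2\le\bxi^T\Omega^{-1}\bxi\;\|\X_\cS\|_F^2=o_p(KL),
\]
by (G4) and \eqref{norms}. Hence $\|\V_v\|=o_p(\sqrt{KL/M})$.

\emph{Step 5: most false rows are longer.} Condition on everything except $\C'$. By \eqref{exact}, each false row $\V_f$ is Gaussian with covariance
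\[
[(\C^T\C)^{-1}]_{ff}\;\X_\cS^T(\I-\hat{\mb z}\hat{\mb z}^T)\X_\cS .
\]
W.h.p.\ the scalar factor is at least $1/\|\mb c_f\|^2\ge1/(2M)$ for all $f$. By Step~2 and eigenvalue interlacing, the covariance has at least $L-1\ge L/2$ eigenvalues that are no smaller than $c_0K/(4M)$. By (G5), for $\tau>0$,
\[
\Pr\bigl(\|\V_f\|^2\le\tau KL/M\bigr)\le\Pr\bigl(\chi^2_{L-1}\le8\tau(L-1)/c_0\bigr)=O(\sqrt\tau).
\]
The last estimate is uniform in $L\ge2$, by the Chernoff bound $\Pr(\chi_k^2\le ak)\le(ea)^{k/2}$.

By Markov's inequality, with probability $1-O(\sqrt\tau)-o(1)$, more than half of the $n\ge2m+1$ false rows have norm above $\sqrt{\tau KL/M}$. As $\tau$ is arbitrary, Step~4 and (U) show that $\Gamma$ is unsafe w.h.p.

\medskip
\emph{Normalized columns.} Normalization amounts to replacing $\X_j$ by $\X_j'=\X_j/\|\mb a_j\|$ in \eqref{V}, and then multiplying row $j$ of the result by $\|\mb a_j\|=1+O(\delta)$. All margins remain $1-o(1)$. We have
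\[
\|\X'-\X\|_F=O_p(\sqrt{KL/M}),\qquad\|\X'_v-\X_v\|=O_p(\sqrt{L/M}).
\]
The replacement thus changes every row by $o_p(\sqrt L)$, uniformly in $\Gamma$, which preserves part~1. Since $\|\mb H\|=o(1)$, it changes $\V_v$ and all false rows by $o_p(\sqrt{KL/M})$, which preserves part~2.
\end{proof}

\section{Conclusions}
Logarithmically many measurement vectors protect a fixed union with a constant margin, but they need not protect a union computed from the data. For noiseless measurements of Gaussian signals and arbitrary participants, the best guarantee for MMV-FACS in terms of a fixed margin needs $(1+o(1))K/\gamma^2$ vectors. On a suitable coherent matrix, linear growth is needed already for M-OMP and M-SP. For Gaussian matrices and equal variances in the regime \eqref{regime}, the threshold for protecting all unions is $L_*$. We have not determined the threshold with noise or for $M$ proportional to $K\ln(N/K)$. The number of vectors needed by particular standard participants on Gaussian matrices also remains open, and may be much smaller than $L_*$.

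\appendices
\section{Proof of Lemma~\ref{lem:sums}}\label{app:sums}
Let $\mb g=(\xi\zeta,1,\zeta^2)$, and let $\mb g_j$ be its copies. The support function of $\mc Z$ is $h(\mb c)=\E\ip{\mb c}{\mb g}_+$. For every $\cS$,
\[
\ip{\mb c}{\mu(\cS)}\le h_K(\mb c):=\frac1K\sum_j\ip{\mb c}{\mb g_j}_+ .
\]
As $\mc Z$ is closed and convex, its distance from $\mu(\cS)$ is at most $\max_{\|\mb c\|\le1}(h_K(\mb c)-h(\mb c))$.

An average of $K-1$ independent copies of a variable with finite fourth moment deviates from its mean by a fixed amount with probability $O(K^{-2})$. Put $D=\E\|\mb g\|+1$, and fix a finite $r/(4D)$-net of the unit ball of $\R^3$. With probability $1-O(K^{-2})$, we have $K^{-1}\sum_j\|\mb g_j\|\le D$, and $h_K-h\le r/2$ on the net. Both functions are then $D$-Lipschitz, so $h_K-h\le r$ on the ball.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:false}}\label{app:false}
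Condition on the projections. For fixed $\Pi$ and $\F$ with $|\F|=k\ge1$, the left side is stochastically dominated by $\chi^2_{2k}$. The number of such pairs is at most
\[
K2^K(eN/k)^k=K2^Ke^{k\lambda}(eK/k)^k\le K2^Ke^{k\lambda+K}.
\]
Apply (G3) with $t=k\lambda+3K$, and sum over $k\le PK$. Outside an event of probability at most $PK^22^Ke^{-2K}=o(1)$, every left side is at most $2k+2\sqrt{2kt}+2t=2k\lambda+O(K\sqrt\lambda)$.\hfill$\blacksquare$

\end{document}
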